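# Exact Answers from Confidential Databases: A Sharp Approximation Threshold for SUM Queries and Stronger Bounds for the Matroid Intersection Model

Claude

*Autonomous unpublished manuscript*

Query restriction protects a database of $n$ confidential values by answering only a set of queries from which no value can be deduced. Nunez, Garfinkel, and Gopal (2007) gave a greedy algorithm for choosing a heavy set of this kind. For linearly independent queries it withholds at most $H(d)$ times the least possible weight $\tau$, where $H(d)$ is a harmonic number and $d\le n$. For such queries, of total weight $W$, we replace this factor by $\min\{H(d),1+\ln(W/\tau)\}$ and also answer at least half of the optimal weight. Both bounds extend to dependent queries with an additive loss. For SUM queries with arbitrary dependencies we determine the best approximation ratio for the answered weight, including its leading constant. When query sizes are bounded by a large constant $k$, the ratio is asymptotic to $\sqrt{2\pi k}$, unless $\mathcal P=\mathcal{NP}$. When sizes are unrestricted, it is asymptotic to $\sqrt{\pi n/2}$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

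*Subject classifications:* statistical databases; query restriction; matroid intersection; approximation algorithms; hardness of approximation.

## 1. Introduction

Organizations that hold confidential records are routinely asked to publish totals and averages. Each answer may be harmless by itself, yet a few of them together may reveal an individual record. A database manager (DBM) who wants to give exact answers must therefore decide which requests to honor.

Let $a\in\mathbb R^n$ be the confidential vector. The DBM has a target set $T=\{q_j:j\in M\}$ of rational vectors with positive rational weights $w_j$, and the answer to query $j$ is $q_j^Ta$. The *size* of a query is its number of nonzero entries. A *SUM query* is a binary vector. A set $K\subseteq M$ is *safe* if the span of its queries contains no canonical vector $e_i$. With $W(K):=\sum_{j\in K}w_j$, the problem is
$$\text{(OPT)}\qquad z_1=\max\{W(K):K\text{ is safe}\}.$$
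We write $\tau:=W(M)-z_1$ for the least weight that must be withheld.

Chin and Ozsoyoglu (1982) showed that OPT is $\mathcal{NP}$-hard. Nunez et al. (2007) modeled it as an intersection of $n$ matroids. Their Theorem 2 bounds the weight $z_G$ withheld by their greedy algorithm MIG:
$$z_G\le H(d)\,\tau,\qquad H(d):=\sum_{r=1}^d 1/r. \tag{1}$$
Here $d$ is the maximum, over $j$, of the number of indexes $i$ such that $q_j$ is spanned by $e_i$ and the other queries. This result has two limitations. It gives no positive bound on the answered weight once $H(d)\tau\ge W(M)$. It can also fail when $T$ is linearly dependent (see Section 2.1).

Three other lines of work are relevant. Algorithms for general intersections of $n$ matroids have ratios linear in $n$; Singer and Thiery (2026) obtain $n/2+o(n)$. For the family of *all* SUM queries, Miller et al. (1991) showed that the largest safe subfamily has $\binom n{\lfloor n/2\rfloor}$ members. Griggs (1999) related that result to the Littlewood–Offord problem, and Ahlswede and Aydinian (2011) studied further extremal questions in the same model. Finally, strong inapproximability results are known for satisfying general rational linear equations (Arora et al. 1997, Feige and Reichman 2006, Guruswami and Raghavendra 2009). To our knowledge, none of this work determines the approximability of OPT for a given weighted set of SUM queries.

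### 1.1. An Overview

Section 2 treats arbitrary linear queries. We show that, at the cost of a factor of two, the $n$ matroids can be replaced by two matroids (Theorem 1). We then strengthen (1) and extend it, with an additive term, to dependent queries (Theorem 2).

Section 3 treats SUM queries of sizes between $2$ and $k$, with no independence assumption. Put
$$\kappa:=\min\{k,n/2\},\qquad V(n,k):=\kappa(1-\kappa/n).$$
We give an algorithm that answers a fraction $(1-o(1))/\sqrt{2\pi V(n,k)}$ of the total weight as $k\to\infty$ (Theorem 3). We then show that this is computationally optimal, even when almost all of the weight can be answered (Theorem 4). The hardness holds for large fixed $k$ and, under randomized reductions, for $k$ at least a fixed power of $n$. The theorems are proved in the Appendix.

## 2. Arbitrary Linear Queries

### 2.1. Matroid Intersection Model

The rank routine of Nunez et al. (2007, Algorithm 1) computes linear rank modulo $e_i$. The common independent sets of the resulting $n$ matroids are the sets that are both safe and linearly independent. Let $z_0$ be the largest weight of such a set. Define the *redundant weight*
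$$\omega:=W(M)-\max\{W(B):B\text{ is linearly independent}\}.$$
If $T$ is linearly independent, then $\omega=0$ and $z_0=z_1$.

To see that the distinction matters, give unit weights to the five queries
$$a_1+a_3,\quad a_1+a_4,\quad a_2+a_3,\quad a_2+a_4,\quad a_1+a_3+a_5. \tag{2}$$
Both $\{1,2,3,4\}$ and $\{2,3,5\}$ are maximal among the sets that do not disclose $a_5$. Hence those sets do not form a matroid. If $T$ consists of the first four queries only, then $\tau=0$, but MIG withholds a query because the four are dependent. Thus (1) needs an independence hypothesis.

Let $\mathcal I$ be the family of linearly independent subsets of $M$. Let $\mathcal H$ be the family of sets $K$ such that
$$\Big|\bigcup_{j\in K'}\operatorname{supp}q_j\Big|\ge|K'|+1\quad\text{for every nonempty }K'\subseteq K.$$
Then $(M,\mathcal H)$ is the hypergraphic matroid of Lorea (1975).

**THEOREM 1.** *Every safe, linearly independent set belongs to $\mathcal I\cap\mathcal H$. Conversely, every member of $\mathcal I\cap\mathcal H$ can be partitioned into two safe sets in polynomial time.*

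For the data (2), the set $\{1,2,3,5\}$ belongs to $\mathcal I\cap\mathcal H$. It splits into the safe sets $\{1,2,3\}$ and $\{5\}$.

### 2.2. Approximate Solutions

For $B\in\mathcal I$, let $D(B)$ be the set of indexes $i$ such that $B$ spans $e_i$. For $i\in D(B)$, let $C_i\subseteq B$ index the nonzero coefficients in the unique representation of $e_i$. A subset of $B$ is safe exactly when it contains no $C_i$.

For $I\subseteq D(B)$, the set $\bigcup_{i\in I}C_i$ spans $|I|$ independent vectors, so it has at least $|I|$ elements. By Hall's theorem there are distinct representatives $b(i)\in C_i$. The following algorithm uses their weights to decide which disclosures to remove first.

**ALGORITHM 1.** Given positive values $c_i$, the algorithm computes a safe subset of a maximum-weight basis $B$.

*Initialization step:* Set $K=B$.

*Iteration step:* Delete from $K$ an index $j$ that maximizes $\frac1{w_j}\sum_{i:\,j\in C_i\subseteq K}c_i$.

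*Stopping rule:* Return $K$ as soon as it contains no $C_i$.

We run Algorithm 1 once with $c_i=1$ and once with $c_i=w_{b(i)}$. We also apply Theorem 1 to a heaviest member of $\mathcal I\cap\mathcal H$. We keep the heaviest of the safe sets found. If $M$ is itself safe, we simply answer every query.

**THEOREM 2.** *For any target set of linear queries with $\tau>0$, this procedure runs in polynomial time and returns a safe set $K$ such that*
$$W(K)\ge\frac{z_0}2\ge\frac{z_1-\omega}2 \tag{3}$$
*and*
$$W(M)-W(K)\le\omega+\tau\min\Big\{H(d),\,1+\ln\frac{W(M)}\tau\Big\}. \tag{4}$$

For linearly independent queries, (4) implies the bound in (1), and (3) gives a ratio of two for every $n$. For example, suppose that a tenth of the weight must be withheld. The factor in (4) is then below $3.31$, however large $d$ is.

## 3. SUM Queries

Dependencies are common in practice, since the row totals and the column totals of a table have the same sum. The term $\omega$ may then be large. For SUM queries, and hence for MEAN queries, we can dispense with it.

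### 3.1. Selecting Queries by a Consistent Perturbation

We use a standard observation that also underlies the extremal results cited in Section 1.

**PROPOSITION 1.** *A set $K$ is safe if and only if some $x\in(\mathbb Z\setminus\{0\})^n$ satisfies $q_j^Tx=0$ for all $j\in K$.*

Indeed, $e_i$ lies outside the span of $K$ exactly when some rational vector orthogonal to that span has $x_i\ne0$. A rational vector space is not a finite union of proper subspaces, so one vector serves for all $i$. Clearing denominators makes it integral.

We therefore choose the perturbation direction $x$ first and answer the queries that it leaves unchanged. For an integer $t\ge2$, let $X_1,\dots,X_n$ be independent. Each takes the values $\pm1$ with probability $(1-1/t)/2$ apiece and the values $\pm2$ with probability $1/(2t)$ apiece. Let $\mu_t$ be their joint law conditioned on $\sum_iX_i\in\{0,1\}$. Write $K(x):=\{j:q_j^Tx=0\}$.

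**ALGORITHM 2.** The algorithm computes a safe set of SUM queries.

*Initialization step:* Set $t=2$.

*Iteration step:* Fix $x_1,\dots,x_n$ in turn. Each time, choose a value of positive conditional probability under $\mu_t$ that maximizes the conditional expectation of $W(K(x))$. Record $K(x)$ and increase $t$ by one.

*Stopping rule:* When $t>n$, return the heaviest recorded set.

**THEOREM 3.** *Algorithm 2 is deterministic and runs in polynomial time. For every $\epsilon>0$ there is $k_0$ with the following property. If $n\ge k\ge k_0$ and $T$ consists of SUM queries of sizes between $2$ and $k$, then the returned set $K$ is safe and*
$$W(K)\ge\frac{1-\epsilon}{\sqrt{2\pi V(n,k)}}\,W(M).$$

Queries of size one can never be answered, so excluding them does not change $z_1$. For $k=n$ the guaranteed fraction is asymptotic to $2^{-n}\binom n{\lfloor n/2\rfloor}$. Thus the complete family studied by Miller et al. (1991) is asymptotically the worst of all weighted families.

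The solution also gives interval protection. Suppose that users know only the answers and that $a\ge0$, and that in fact every $a_i\ge\ell$. The vectors $a\pm(\ell/2)x$ are nonnegative, give the same answers, and differ by at least $\ell$ in every entry. This is the protection required in problem OPT2 of Nunez et al. (2007), with interval length $\ell$.

### 3.2. Optimality of the Guarantee

Theorem 3 compares $W(K)$ with the total weight. One might hope to do much better when $z_1$ is close to $W(M)$. The next theorem rules this out.

**THEOREM 4.** *Let $0<\epsilon<1$, and consider target sets of SUM queries of sizes between $2$ and $k$.*

*(a) For every sufficiently large fixed $k$, it is $\mathcal{NP}$-hard to distinguish*
$$z_1\ge(1-\epsilon)W(M)\qquad\text{from}\qquad z_1\le\frac{1+\epsilon}{\sqrt{2\pi k}}\,W(M).$$

*(b) Let $k=k(n)$ be computable in time polynomial in $n$, with $n^\alpha\le k\le n$ for a fixed $\alpha>0$. It is $\mathcal{NP}$-hard under randomized reductions to distinguish*
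$$z_1\ge\Big(1-\frac7{(\log_2k)^2}\Big)W(M)\qquad\text{from}\qquad z_1\le\frac{1+\epsilon}{\sqrt{2\pi V(n,k)}}\,W(M).$$

Theorems 3 and 4 together give the approximation thresholds. For fixed $k$ the best polynomial-time ratio is $(1+o(1))\sqrt{2\pi k}$ as $k\to\infty$, unless $\mathcal P=\mathcal{NP}$. With no size limit it is $(1+o(1))\sqrt{\pi n/2}$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

With $k=n$, part (b) also gives a gap of order $\log^2n$ in $\tau$, whereas $H(d)\le1+\ln n$. Hence no polynomial algorithm satisfies (4) without the term $\omega$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

## 4. Conclusions and Further Work

The matroid intersection model of query restriction admits a constant approximation ratio, and its logarithmic bound on withheld weight can be sharpened. For SUM queries in the ranges of Theorem 4, choosing the perturbation direction first gives the asymptotically optimal ratio.

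Several questions remain. We do not know whether the factor two in (3) is best possible, or whether the reduction in Theorem 4(b) can be made deterministic. Our thresholds are asymptotic, so they do not give the best ratio for small $k$.

## Appendix

### A. Proof of Results

**Proof of Theorem 1:** Let $K$ be safe and independent. Suppose that a nonempty $K'\subseteq K$ has total support $I$ with $|I|\le|K'|$. Then its queries span all of $\mathbb R^I$, which contradicts safety. Hence $K\in\mathcal H$.

Now let $B\in\mathcal I\cap\mathcal H$. Take a nonempty $I\subseteq D(B)$ and put $S=\bigcup_{i\in I}C_i$. We know that $|S|\ge|I|$. If equality held, the span of $S$ would equal that of $\{e_i:i\in I\}$. Every query of $S$ would then be supported in $I$, contrary to $B\in\mathcal H$. Therefore
$$\Big|\bigcup_{i\in I}C_i\Big|\ge|I|+1. \tag{5}$$

Set systems satisfying (5) are two-colorable (Lovász 1970). We include a construction. Color red every element of $B$ that is not a representative. While uncolored elements remain, let $I=\{i:b(i)\text{ is uncolored}\}$. Exactly $|I|$ elements are uncolored, so by (5) some $C_i$ with $i\in I$ contains a colored element. Give $b(i)$ the opposite color, red or blue. At the end every $C_i$ contains both colors, so both color classes are safe. ∎

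**Proof of Theorem 2:** A set belongs to $\mathcal H$ exactly when its supports have distinct representatives after any one coordinate is deleted. This can be tested by bipartite matching. Weighted matroid intersection (Edmonds 1979) therefore finds a heaviest member of $\mathcal I\cap\mathcal H$ in polynomial time. By Theorem 1 it has weight at least $z_0$, and one of its two safe parts has weight at least $z_0/2$.

Let $B$ be the maximum-weight basis and let $K^*$ be optimal for OPT. The set $B\cap K^*$ is safe and independent, and its weight is at least $z_1-\omega$. This proves (3).

The set $B\setminus K^*$ meets every $C_i$ and has weight at most $\tau$. With $c_i=1$, Algorithm 1 is the greedy algorithm for weighted set cover, in which $j$ covers the indexes $i$ with $j\in C_i$. If $j\in C_i$, then $q_j$ is spanned by $e_i$ and the other queries. So each $j$ covers at most $d$ indexes. By Chvátal (1979), the greedy cover costs at most $H(d)$ times the optimum, and hence at most $H(d)\tau$.

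For $c_i=w_{b(i)}$ we use a charging argument in the manner of Wolsey (1982). Let $\Phi=\sum_{i:C_i\subseteq K}c_i$. The representatives are distinct, so initially $\Phi\le W(M)$. Consider the maximum ratio in any iteration.

- It is at least $\Phi/\tau$, because $B\setminus K^*$ meets every remaining $C_i$.
- It is at least $1$, because $j=b(i)$ is available whenever $C_i\subseteq K$.

An iteration that lowers $\Phi$ to $\Phi'$ therefore deletes weight at most
$$(\Phi-\Phi')\min\{1,\tau/\Phi\}\le\int_{\Phi'}^{\Phi}\min\{1,\tau/\xi\}\,d\xi .$$
The total deleted weight is at most $\int_0^{W(M)}\min\{1,\tau/\xi\}\,d\xi=\tau(1+\ln(W(M)/\tau))$. Adding $W(M\setminus B)=\omega$ gives (4). ∎

**Proof of Theorem 3:** Safety follows from Proposition 1. For fixed $t$, let $S_r$ be the sum of $r$ of the unconditioned variables. The distributions of $S_0,\dots,S_n$ can be tabulated exactly in polynomial time.

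Consider a query after some entries of $x$ have been fixed. Suppose that $r$ entries inside its support and $r'$ outside remain free. Suppose that the fixed entries inside and outside sum to $c$ and $c'$. The conditional probability that the query vanishes is
$$\frac{\Pr\{S_r=-c\}\,\Pr\{S_{r'}+c'\in\{0,1\}\}}{\Pr\{S_{r+r'}+c+c'\in\{0,1\}\}}.$$
Hence the algorithm is polynomial. The conditional expectation never decreases, so the set recorded for $t$ has weight at least $E_{\mu_t}W(K(x))$.

Put $u_r=\Pr\{S_r=0\}$ and $v_r=\Pr\{S_r\in\{0,1\}\}$. Under $\mu_t$, a query of size $s$ vanishes with probability $P_s=u_sv_{n-s}/v_n$. Write $V=V(n,k)$, and note that
$$k/4\le V\le k,\qquad s(1-s/n)\le V\quad(0\le s\le k).$$

Choose $\eta\in(0,1)$ and $t$, depending only on $\epsilon$, so that $\sigma^2:=1+3/t$ satisfies $(1-\eta)^2/((1+\eta)\sigma)\ge1-\epsilon$. The steps have mean zero, variance $\sigma^2$, and lattice span one. The local limit theorem (Gnedenko and Kolmogorov 1954) gives $\sqrt{2\pi\sigma^2r}\,\Pr\{S_r=c\}\to1$ for every fixed integer $c$. Choose an integer $s_0$ such that this quantity is within $\eta$ of $1$ for $c\in\{0,1\}$ and $r\ge s_0$. If $s\ge s_0$ and $n-s\ge s_0$, then
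$$P_s\ge\frac{(1-\eta)^2}{(1+\eta)\sigma\sqrt{2\pi s(1-s/n)}}\ge\frac{1-\epsilon}{\sqrt{2\pi V}}.$$

Since $1-1=0$ and $1+1-2=0$, we have $u_r>0$ for all $r\ge2$. Also $v_r>0$ for all $r\ge0$. On these ranges, $\sqrt{r+1}\,u_r$ and $\sqrt{r+1}\,v_r$ therefore lie between positive constants $c_1$ and $c_2$ that depend only on $t$. If $\min\{s,n-s\}<s_0$, it follows that
$$P_s\ge\frac{c_1^2}{c_2}\sqrt{\frac{n+1}{(s+1)(n-s+1)}}\ge\frac{c_1^2}{c_2\sqrt{s_0}}.$$
This exceeds $1/\sqrt{2\pi V}$ once $k_0$ is large. Take also $k_0\ge t$, so that the algorithm tries this value of $t$. Summing $w_jP_s$ over the queries finishes the proof. ∎

**Proof of Theorem 4:** We reduce from Label Cover. An instance consists of a bipartite graph, a probability distribution on its edges, labels $1,\dots,L$, and a partial map $\pi_e$ on labels for each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* is the largest probability of a satisfied edge. Let $\nu$ be the size of the instance, which bounds its number of vertices. We use two known results.

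- **(LC1)** There is an absolute constant $c$ such that, for each fixed $\delta\in(0,1/2)$, it is $\mathcal{NP}$-hard to distinguish value $1$ from value less than $\delta$, with $L\le\delta^{-c}$ (Arora et al. 1998, Raz 1998).
- **(LC2)** For each fixed $c>0$, it is $\mathcal{NP}$-hard to distinguish value $1$ from value at most $(\log\nu)^{-c}$, with $L\le\nu$ (Dinur and Steurer 2014, Corollary 1.4).

Each of our queries consists mostly of a random set of "ballast" records. A short remainder can cancel the ballast total when a good labeling exists. The checks below adapt the linear encoding of Label Cover in Arora et al. (1997). The Fourier estimate follows the classical approach to Littlewood–Offord bounds (see Halász 1977). Cancelling a sum of ones by powers of two also appears in Bandeira et al. (2017, Example 1.6).

*Parameters.* Fix a rational $\eta\in(0,1/5)$ with $((1-3\eta)(1-\eta))^{-1/2}<1+\epsilon$. All $o(1)$ terms refer to $k\to\infty$ and are uniform in the other data. Let $J=\lceil\log_2(k+1)\rceil$. Suppose that the instance has value either $1$ or less than $1/(16J^8)$. By adding labels that no $\pi_e$ uses, assume that $L\ge J^4$. Put
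$$\gamma=\frac1{4L^2J^3},\qquad A=2^{11}L^6J^8.$$
We assume for now, and verify at the end, that
$$2A\le\eta\kappa,\qquad 2J^2A^2(1+\nu L)+J\le\eta n. \tag{6}$$

*Records.* For each $h\in\{0,\dots,J-1\}$, introduce a *symbol* $t^h$, and a symbol $y^h_{v,b}$ for every vertex $v$ and label $b$. Each symbol owns $JA^2$ *cells*, and each cell consists of two records of its own.

From the remaining records form $J$ equal *ballast groups* with $n_0\ge(1-\eta)n$ records in all. This is possible by (6). Any other records are unused.

For each $h$ and each edge $e=(u,v)$, define $L+1$ sets of symbols, called *checks*:
$$\Gamma^h_{e,0}=\{t^h\}\cup\{y^h_{v,c}:1\le c\le L\},$$
$$\Gamma^h_{e,c}=\{y^h_{v,c}\}\cup\{y^h_{u,b}:\pi_e(b)=c\}\qquad(1\le c\le L).$$

*Queries.* Let $p=(1-2\eta)\kappa/n$. The following experiment builds a list of symbols and selects records. All random draws are independent.

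1. Select each ballast record with probability $p$. For each group, list $t^h$ for every $h<J$ such that binary digit $h$ of the number selected in that group is one.
2. For each $h$, perform $32LJ/\gamma^2$ *check trials*. A trial draws an edge $e$ and a uniform $c\in\{0,\dots,L\}$. With probability $1/2$ it lists all symbols of $\Gamma^h_{e,c}$, and otherwise it lists nothing.
3. For each $h$, perform $\lceil4L/J^3\rceil\le5L/J^3$ *probes*. A probe draws an edge, a uniform endpoint $v$, a uniform label $b$, and a uniform $r\in\{0,\dots,4/\gamma-1\}$. It lists $r$ copies of $y^h_{v,b}$.
4. For each entry of the list, select both records of a uniformly random cell of that symbol.

The list has at most $J^2+1024L^6J^8+80JL^3\le A$ entries. Let $G$ be the event that no cell is selected twice and that the ballast count lies in $[2,(1-\eta)\kappa]$.

A repeated cell has probability at most $A^2/(JA^2)=1/J$. The ballast count has mean in $[(1-3\eta)\kappa,(1-2\eta)\kappa]$ and variance
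$$V_0:=n_0p(1-p),\qquad(1-3\eta)V(n,k)\le V_0\le\kappa .$$
Chebyshev's inequality now gives $\Pr(G)=1-o(1)$.

On $G$, the selected records form a SUM query of size between $2$ and $k$, by (6). Let $T$ consist of these queries, weighted by their probabilities given $G$. Then $W(M)=1$.

*Instances of value one.* Let $\lambda$ satisfy every edge. Give the value $-2^h$ to $t^h$ and to $y^h_{u,\lambda(u)}$ for each left vertex $u$. Give the value $2^h$ to $y^h_{v,\lambda(v)}$ for each right vertex $v$. Give the value $0$ to all other symbols.

In every cell of a symbol of value $s$, set the two entries of $x$ to $s+2^J$ and $-2^J$. Set all other entries to $1$. No entry of $x$ is zero.

Every check sums to zero. On $G$ each group count is below $2^J$, so the symbols listed in step 1 cancel the ballast exactly. Each probe picks a symbol of nonzero value with probability $1/L$, and there are at most $5L/J^2$ probes. By Proposition 1, for large $k$,
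$$z_1\ge1-\frac5{J^2\Pr(G)}\ge1-\frac6{J^2}. \tag{7}$$

*Instances of small value.* Fix any $x\in(\mathbb Z\setminus\{0\})^n$. Let $Y$ be the sum of $x$ over the selected records, counted with multiplicity, in the unconditioned experiment. Then
$$\Pr\{Y=0\}\le\frac1{2\pi}\int_{-\pi}^{\pi}\big|Ee^{\mathrm i\theta Y}\big|\,d\theta. \tag{8}$$

Fix $\theta$. For a symbol $y$, let $\varphi(y)$ be the mean of $e^{\mathrm i\theta(x_i+x_{i'})}$ over its cells $\{i,i'\}$. For a set $\Gamma$ of symbols, let $\varphi(\Gamma)=\prod_{y\in\Gamma}\varphi(y)$. By independence, $Ee^{\mathrm i\theta Y}$ is a product of factors of modulus at most one. There is one factor for each check trial, one for each probe, and one for each group together with its listed symbols.

**Claim.** *If $|1-\varphi(t^h)|>J^{-3}$ for some $h$, then $|Ee^{\mathrm i\theta Y}|\le e^{-J}$.*

To prove the claim, fix this $h$ and omit it from the notation. Call label $b$ *active* at $v$ if $|1-\varphi(y_{v,b})|>\gamma$. Call an edge *quiet* if $|1-\varphi(\Gamma)|\le\gamma$ for each of its checks. For numbers $\zeta_0,\dots,\zeta_r$ in the unit disc, telescoping gives
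$$\Big|1-\prod_l\zeta_l\Big|\le\sum_l|1-\zeta_l|,\qquad|1-\zeta_0|\le\Big|1-\prod_l\zeta_l\Big|+\sum_{l\ge1}|1-\zeta_l|. \tag{9}$$

Let $e=(u,v)$ be quiet. Apply (9) to $\Gamma_{e,0}$, recalling that $J^{-3}=4L^2\gamma$. We obtain $\sum_c|1-\varphi(y_{v,c})|>(4L^2-1)\gamma$, so $|1-\varphi(y_{v,c})|>3L\gamma$ for some $c$. Applying (9) to $\Gamma_{e,c}$ then gives
$$\sum_{b:\pi_e(b)=c}|1-\varphi(y_{u,b})|>2L\gamma .$$
Hence every quiet edge is satisfied by some pair of active labels. There are now two cases.

First, suppose that a random edge is quiet with probability at most $1/2$. For $|\zeta|\le1$, the parallelogram law gives $|1+\zeta|/2\le1-|1-\zeta|^2/8$. The factor of one check trial therefore has modulus at most
$$E\,\frac{|1+\varphi(\Gamma_{e,c})|}2\le1-\frac{\gamma^2}{16(L+1)}\le1-\frac{\gamma^2}{32L}.$$
The product over the $32LJ/\gamma^2$ trials is at most $e^{-J}$.

Second, suppose that a random edge is quiet with probability greater than $1/2$. Let $\Lambda(e)$ be the total number of active labels at the two ends of $e$. If $E\Lambda\le J^4$, then by Markov's inequality an edge is quiet and has $\Lambda(e)\le4J^4$ with probability at least $1/4$. Give each vertex a uniformly random active label, or any label if it has none. Each such edge is then satisfied with probability at least $1/(2J^4)^2$. The value is thus at least $1/(16J^8)$, a contradiction.

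Hence $E\Lambda>J^4$, and a probe picks an active label with probability greater than $J^4/(2L)$. For the corresponding symbol $y$,
$$\Big|\frac\gamma4\sum_{r=0}^{4/\gamma-1}\varphi(y)^r\Big|\le\frac\gamma4\cdot\frac2{|1-\varphi(y)|}\le\frac12 .$$
So the factor of one probe has modulus at most $1-J^4/(4L)$. The product over at least $4L/J^3$ probes is at most $e^{-J}$. This proves the claim.

It remains to consider those $\theta$ for which $|1-\varphi(t^h)|\le J^{-3}$ for all $h$. By (9), the product of any subset of the numbers $\varphi(t^h)$ is within $J^{-2}$ of $1$. Omitting the symbols listed by a group therefore changes its factor by at most $J^{-2}$. Moreover,
$$|1-p+pe^{\mathrm i\theta x_i}|\le\exp\big(-p(1-p)(1-\cos\theta x_i)\big).$$
Let $\xi_g$ be the mean of $1-\cos\theta x_i$ over group $g$. The factor of that group has modulus at most $e^{-V_0\xi_g/J}+J^{-2}$.

The function $F(\xi)=(e^{-V_0\xi/J}+J^{-2})^J$ is convex. The arithmetic–geometric mean inequality and Jensen's inequality give
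$$|Ee^{\mathrm i\theta Y}|\le\frac1J\sum_gF(\xi_g)\le\frac1{n_0}\sum_{i\text{ ballast}}F(1-\cos\theta x_i).$$
By the claim, the last bound holds for every $\theta$ once $e^{-J}$ is added. Each $x_i$ is a nonzero integer, so $\theta x_i$ is uniform modulo $2\pi$ when $\theta$ is. Thus (8) yields
$$\Pr\{Y=0\}\le e^{-J}+\frac1{2\pi}\int_{-\pi}^\pi F(1-\cos\theta)\,d\theta .$$

If $e^{-V_0\xi/J}\ge J^{-1/2}$, then $F(\xi)\le(1+J^{-3/2})^Je^{-V_0\xi}\le e^{1/\sqrt J}e^{-V_0\xi}$. Otherwise $F(\xi)\le2^{-J}$, provided that $J\ge16$. Consequently
$$\Pr\{Y=0\}\le\frac2k+\frac{e^{1/\sqrt J}}{2\pi}\int_{-\pi}^\pi e^{-V_0(1-\cos\theta)}\,d\theta=\frac{1+o(1)}{\sqrt{2\pi V_0}}.$$
The last step is Laplace's method, since $V_0$ is of order $k$. The bound does not depend on $x$. Dividing by $\Pr(G)$ and using Proposition 1, we obtain
$$z_1\le\beta:=\frac{1+o(1)}{\sqrt{2\pi(1-3\eta)V(n,k)}}. \tag{10}$$

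*Part (a).* Apply (LC1) with $\delta=1/(16J^8)$. Then $L$ and $A$ are bounded by powers of $\log k$, so $2A\le\eta k$ for large $k$. Take $n$ polynomial in $\nu$, with $n\ge k/\eta$ and large enough for (6). Then $\kappa=k$ and $V(n,k)\ge(1-\eta)k$.

For fixed $k$, the event $G$ involves at most $k$ ballast records and a constant number of other draws. Its outcomes and their probabilities can therefore be enumerated in polynomial time. Inequalities (7) and (10), with the choice of $\eta$, prove (a).

*Part (b).* Apply (LC2) with $c=9$, and take $n=\nu^C$ for a fixed integer $C\ge15/\alpha$. Then $J=O(\log\nu)$. For large $\nu$ we have $(\log\nu)^{-9}<1/(16J^8)$, and $L\le\nu$ still holds after padding. The left sides in (6) are $o(\nu^{15})$, while $n\ge\kappa\ge\nu^{15}/2$. So (6) holds.

The set $T$ is now too large to list. Instead we draw $m=n^4$ independent queries from it by rejection sampling and give each draw unit weight. If the value is $1$, then (7) and Hoeffding's inequality show that, with probability $1-o(1)$, a safe set contains at least a fraction $1-6/J^2-1/n\ge1-7/J^2$ of the draws.

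Suppose that the value is small. Fix $I\subseteq\{1,\dots,m\}$ with $|I|\le n$, and condition on the draws indexed by $I$. If they form a safe set, then by (10) each other draw lies in their span with probability at most $\beta$. By Hoeffding's inequality, more than $(\beta+1/n)m$ other draws do so with probability at most $e^{-2n^2}$.

There are at most $(m+1)^n$ choices of $I$, and every safe set of draws is spanned by at most $n$ of its members. Hence, with probability $1-o(1)$, every safe set contains at most a fraction $\beta+2/n$ of the draws. Since $2/n=o(V(n,k)^{-1/2})$, this proves (b). ∎
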